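Claude

*Autonomous unpublished manuscript*

Mathematics

# The Price of a Hidden Controlling Chain in Density Estimation by the $L_1$ Metric

**Chain-dependent observations controlled by an unobserved finite irreducible Markov chain with transition matrix $P$ are considered. The conditional densities are uniformly linearly independent and otherwise range over an arbitrary class. Let $R(m)$ be the minimax $L_1$ risk of estimating them from $m$ observations of each. If $P\,\mathrm{diag}(\alpha)P\ne0$ for all $\alpha\ne0$, then $n$ unlabelled observations estimate the marginal density with risk at most $C(R(m)+m/n+\sqrt{\log n/n})$. For $C\sqrt{n\log n}\le m\le n/C$, the order of the worst risk over classes with $R(m)\le n^{-1/2}$ is found for every irreducible $P$. It is $\sqrt{m/n}$ when the condition on $P$ fails, as it does for independent control, $n^{-1/2}$ for a deterministic cycle, and $m/n$ in all other cases. For the scale-invariant class arising in the $L_1$ theory of kernel estimates, and for positive invertible $P$, hiding the chain changes the minimax rate from $n^{-2/5}$ to $n^{-2/7}$.**

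*Markov chain, sequence with chain dependence, hidden Markov model, minimax risk, mutual information*

Kernel estimates of a density go back to M. Rosenblatt [1] and E. Parzen [2], and their $L_1$ theory is presented by L. Devroye and L. Györfi [3]. Z. Kvatadze and B. Pharjiani [4] bounded the $L_1$ error for observations controlled by an independent sequence or by a finite Markov chain. They fix the controlling trajectory, sort the observations by state and add up the errors. The leading terms are the same for both kinds of control. Their argument uses the trajectory, while their estimate does not. This suggests a question: how much is lost because the trajectory is hidden, and how does the loss depend on the transition matrix?

For usual smoothness classes and invertible transition matrices there is essentially no loss in rate. This was shown for the $L_2$ metric by Y. De Castro, É. Gassiat and C. Lacour [5] and by L. Lehéricy [6], and with sharp rates for two states by K. Abraham, É. Gassiat and Z. Naulet [7]. D. Moss and J. Rousseau [8] obtained posterior contraction rates in $L_1$. For arbitrary classes, the closest result known to us is that of H. Ashtiani, S. Ben-David and A. Mehrabian [9]. They showed that passing from a class to its mixtures, with independent sampling, costs at most a factor of order $\varepsilon^{-2}$ in the sample size needed for accuracy $\varepsilon$. Below it is shown that, for uniformly linearly independent conditional densities, a nondegenerate chain reduces this factor to $\varepsilon^{-1}$. The transition matrices for which this happens are determined exactly.

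**Definition 1.** Let $\{\xi_t\}$ be a stationary Markov chain on $\Xi=\{1,\dots,r\}$, $r\ge2$, with an irreducible, possibly periodic, transition matrix $P$ and stationary distribution $\pi$. Given the trajectory, the observations $X_t\in\mathbb R^d$ are independent and have densities $f_{\xi_t}$. Their marginal density is $\tilde f=\sum_i\pi_if_i$. The control is *independent* if all rows of $P$ equal $\pi$.

**Definition 2.** Let $\mathcal F$ be any nonempty set of $r$-tuples of densities $f=(f_1,\dots,f_r)$, and let $\mathcal P$ be a compact set of irreducible transition matrices. Write $\|\cdot\|$ for the $L_1$ norm, summed over the components in the case of a tuple. Put

$$R(m)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|,\qquad \tilde R(n)=\inf_{\hat q}\sup_{f\in\mathcal F,\,P\in\mathcal P}E\|\hat q-\tilde f\|.$$

Here $\hat f$ uses $m$ independent observations from each $f_i$, and $\hat q$ uses only $X_1,\dots,X_n$. Estimates may be any integrable functions, so $\tilde R(n)\le1$.

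**Definition 3.** A tuple $f$ is *$\kappa$-separated*, where $\kappa>0$, if $\|\sum_ic_if_i\|\ge\kappa|c|$ for all $c\in\mathbb R^r$, with $|c|$ the Euclidean norm. A class is $\kappa$-separated if all its members are.

**Definition 4.** The matrix $P$ is *nondegenerate* if $P\,\mathrm{diag}(\alpha)P=0$ holds only for $\alpha=0$.

Independent control is degenerate, and invertible matrices are nondegenerate. Some singular matrices are also nondegenerate, for example that of the chain of overlapping pairs of independent coin tosses. Rank conditions of this type are familiar from identifiability theory [10].

Unless stated otherwise, positive constants $c,C$ depend only on $\mathcal P$ and $\kappa$. The first theorem serves as a benchmark. It is the bound of [9], carried over to chains.

**Theorem 1.** For every class $\mathcal F$ and all $m\ge1$, $n\ge2$,

$$\tilde R(n)\le C\Big(R(m)+\sqrt{\frac{m+\log n}{n}}\Big).\tag{1}$$

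**Theorem 2.** Let $\mathcal F$ be $\kappa$-separated and let all matrices in $\mathcal P$ be nondegenerate. Then for all $m\ge1$, $n\ge2$,

$$\tilde R(n)\le C\Big(R(m)+\frac mn+\sqrt{\frac{\log n}{n}}\Big).\tag{2}$$

**Corollary 1.** Assume the conditions of Theorem 2. If $R(m)\le\varepsilon\le1/2$ and $m\ge\varepsilon^{-1}\log(1/\varepsilon)$, then $\tilde R(\lceil m/\varepsilon\rceil)\le C\varepsilon$. If $R(m)=O(m^{-a})$ with $0<a<1$, then $\tilde R(n)=O(n^{-a/(1+a)})$.

**Theorem 3.** Fix an irreducible $P$ and $0<\kappa\le1/4$, and let $\mathcal P=\{P\}$. Denote by $W(m,n)$ the supremum of $\tilde R(n)$ over all $\kappa$-separated classes with $R(m)\le n^{-1/2}$. There is $C_0$ such that, uniformly for $n\ge2$ and $C_0\sqrt{n\log n}\le m\le n/C_0$,

$$W(m,n)\asymp\begin{cases}\sqrt{m/n},&\text{if $P$ is degenerate},\\ m/n,&\text{if $P$ is nondegenerate and not a permutation matrix},\\ n^{-1/2},&\text{if $P$ is a permutation matrix}.\end{cases}\tag{3}$$

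In particular, dependence can help even in estimating the marginal density.

**Corollary 2.** Let $P$ be irreducible and nondegenerate, with stationary distribution $\pi$. For $m,n$ in a range of the form given in Theorem 3, there is a class whose minimax risk is at least $c\sqrt{m/n}$ under independent control with distribution $\pi$, and at most $Cm/n$ under $P$.

The bounds in [3, 4] involve $\int\sqrt{g}$ and $\Delta(g)=\sup_{a>0}\int|(g*\varphi_a)''|$ for densities $g$ on the line. Here $\varphi$ is a smooth compactly supported density and $\varphi_a(x)=\varphi(x/a)/a$. The product $(\int\sqrt g)^4\Delta(g)$ is invariant under changes of scale.

**Corollary 3.** Let $d=1$, $0<\kappa\le1/4$ and $\Lambda\ge512$. Let $\mathcal F$ consist of all $\kappa$-separated tuples with $(\int\sqrt{f_i})^4\Delta(f_i)\le\Lambda$ for every $i$. If $\mathcal P=\{P\}$, where $P$ is nondegenerate and has positive entries, then as $n\to\infty$

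$$R(n)\asymp n^{-2/5},\qquad \tilde R(n)\asymp n^{-2/7},\tag{4}$$

with constants that may also depend on $\Lambda$.

Thus the rate $n^{-2/5}$, which the bounds of [4] give for fixed smooth densities and a suitable smoothing coefficient, cannot be attained by any estimate uniformly in the scales of the $f_i$.

The method of proof is as follows. The statistician is given an auxiliary variable, called a hint. We show that the hint makes estimation possible and carries little information, and then we remove it. The hint is removed by combining the comparison of two densities due to Y. Yatracos [11] with the information inequality used by A. Xu and M. Raginsky [12]. Labelled observations are exchanged for unlabelled ones as in the tensorization of the "less noisy" order (see [13]). A Gaussian side observation is used as in [14]. Preliminary separating functions also appear in [7].

Write $\theta=(f,P)$ and $q_\theta=\tilde f$. In the proofs of the upper bounds, $\theta$ is random and takes finitely many values. For any data $S$ put

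$$v(S)=\tfrac12E\|q_\theta-q_{\theta'}\|\le1,$$

where $\theta'$ is an independent draw from the posterior distribution given $S$. By the triangle inequality, $v(S)$ is at most the Bayes risk of any estimate based on $S$, randomized or not. By convexity, the posterior mean of $q_\theta$ has Bayes risk at most $2v(S)$.

We fix a rule $T$, based on $m$ observations from each $f_i$, whose values are tuples in the support of the prior and for which $E\|T-f\|\le2R(m)$. The Bayes rule among rules with such values has this property, since projecting an estimate onto the support at most doubles its error.

We also use a standard concentration bound. Let $\phi$, with $|\phi|\le1$, be a function of three consecutive pairs $(\xi_t,X_t)$. Let $\bar\phi_n$ be its average over $n$ consecutive positions and $E_\pi\phi$ its stationary mean. Then for every initial distribution of the chain

$$E\exp\{cn(\bar\phi_n-E_\pi\phi)^2\}\le2.\tag{5}$$

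Indeed, put $h(i)=E[\phi_t\mid\xi_t=i]$. The terms $\phi_t-h(\xi_t)$ form three martingale difference sequences, according to $t\bmod3$. Moreover $h-\pi h=g-Pg$, with $g$ bounded uniformly over $\mathcal P$ by compactness. So the centred sum consists of four martingales with bounded increments and a bounded remainder, and Azuma's inequality applies.

**Lemma 1.** If $v(X_1,\dots,X_n)\le b$ for every finitely supported prior, then $\tilde R(n)\le2b$.

**Proof.** Choose parameters $\theta_1,\theta_2,\dots$ that are dense for the $L_1$ distance between the densities of $(X_1,\dots,X_n)$. By the minimax theorem for a finite parameter set, there is a density-valued estimate $\hat q_k$ with risk at most $2b+1/k$ at $\theta_1,\dots,\theta_k$.

The $\hat q_k$ are bounded in $L_1$ for the product of a Gaussian measure on the sample space and Lebesgue measure. By Komlós' theorem [15], the arithmetic means of a subsequence converge almost everywhere. By convexity and Fatou's lemma, the limit has risk at most $2b$ at every $\theta_j$. Its loss is at most 2, so its risk is continuous in $\theta$, and the bound extends to all parameters. ∎

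**Lemma 2 (removal of a hint).** Suppose that, given $(\theta,S,V)$, the sample $X'$ consists of $n$ chain-dependent observations with parameter $\theta$ and an arbitrary initial distribution. Then

$$v(S,X')\le6\,v(S,V)+C\sqrt{\frac{1+I(V;X'\mid S)}{n}},$$

where $I$ denotes mutual information.

**Proof.** Let $g(S,V)$ be the posterior mean of $q_\theta$, and let $\rho\le2v(S,V)$ be its Bayes risk. Draw $V'$ from the conditional distribution of $V$ given $(S,X')$, conditionally independently of $(\theta,V)$. Put $g=g(S,V)$, $g'=g(S,V')$ and $h=\operatorname{sign}(g-g')$. Let $\bar h$ be the average of $h$ over $X'$.

Given $(S,X')$, the variables $V$ and $V'$ are exchangeable, and exchanging them changes the sign of $h$. Therefore

$$E\|g-g'\|=2E\Big(\int hg-\bar h\Big)\le2\rho+2E\Big|\int hq_\theta-\bar h\Big|.$$

Apply the Donsker–Varadhan inequality and (5) conditionally on $(\theta,S,V)$:

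$$cn\,E\Big(\int hq_\theta-\bar h\Big)^2\le\log2+I(V';X'\mid\theta,S,V).$$

The last term is at most $I(V';X',\theta,V\mid S)=I(V';X'\mid S)=I(V;X'\mid S)$. Finally, $g'$ is a randomized estimate based on $(S,X')$, and its risk is at most $\rho+E\|g-g'\|$. ∎

**Proof of Theorem 1.** Let $m'=\lceil C(m+\log n)\rceil$. By (5), with probability at least $1-1/n$ every state is visited at least $m$ times in the first $m'$ steps. We may assume $m'\le n/2$, since otherwise (1) is trivial.

Let $S$ be the first $m'$ observations. Let $V$ consist of their states and of $\pi$ rounded to multiples of $1/n$. The observations made at the first $m$ visits to the states $i=1,\dots,r$ form independent samples from the $f_i$. Applying $T$ to them gives $v(S,V)\le2R(m)+C/n$. The entropy of $V$ is at most $C(m+\log n)$. Lemmas 2 and 1 complete the proof. ∎

The next lemma reverses the data processing inequality for a signed operator.

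**Lemma 3.** Let $U,Y,Z$ be conditionally independent given $\theta$, and let $Y$ and $Z$ have conditional densities $u_\theta$ and $p_\theta$. Let $K,Q$ be linear operators between the corresponding $L_1$ spaces. Suppose that $Q$ is positive, $\|Qp\|=B\|p\|$ for $p\ge0$, and $|Kp|\le Q|p|$ for all $p$. If $0<\varepsilon\le1$ and

$$|Kp_\theta-u_\theta|\le\varepsilon\,Qp_\theta\quad\text{a.e., for every value of }\theta,\tag{6}$$

then

$$\frac{\varepsilon}{4B}\,I(U;Y)\le I(U;Z)+\varepsilon^2.$$

**Proof.** Let $u_U,p_U$ be the densities given $U$, let $u,p$ be the unconditional densities, and put $e=|p_U-p|$. Averaging (6) gives

$$u_U\le Kp_U+\varepsilon Qp_U\le u+2\varepsilon Qp+2Qe.$$

Put $\nu=u+4\varepsilon Qp$ and $\Psi(a,b)=a\log_+(a/b)$. Then

$$I(U;Y)=E\int u_U\log\frac{u_U}{\nu}+\int u\log\frac\nu u\le E\int\Psi(u_U,\nu)+4B\varepsilon.$$

The function $\Psi$ is convex, positively homogeneous and nondecreasing in $a$, and it vanishes when $a=b$. Subadditivity and Jensen's inequality for $Q$ give

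$$\Psi(u_U,\nu)\le2\Psi(Qe,\varepsilon Qp)\le2Q\Psi(e,\varepsilon p).$$

For $z\ge-1$ we have

$$|z|\log_+\frac{|z|}{\varepsilon}\le\frac1\varepsilon|z|\log(1+|z|)\le\frac2\varepsilon\big((1+z)\log(1+z)-z\big).$$

Taking $z=p_U/p-1$, we obtain $E\int\Psi(e,\varepsilon p)\le2I(U;Z)/\varepsilon$. Hence $I(U;Y)\le4B\,I(U;Z)/\varepsilon+4B\varepsilon$. ∎

**Proof of Theorem 2.** Since $\tilde R$ is nonincreasing and bounded, it suffices to obtain the right side of (2) from $(r+5)n+2$ observations, $n\ge3$. Divide them into an initial part $S_0$ of length $2n+2$, blocks $Z_1,\dots,Z_n$ of length $r+2$, and a final part $X'$ of length $n$. Put

$$\varepsilon=C_1\Big(R(m)+\frac mn+\sqrt{\frac{\log n}n}\Big).$$

The constant $C_1\ge1$ is fixed in Step 3, and no constant in Steps 1 and 2 depends on it. We may assume that $\varepsilon$ is smaller than any prescribed constant. Note that $\log n\le n\varepsilon^2$.

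*Step 1. Separating functions.* Let $f'$ be a tuple in the support of the prior. By the Hahn–Banach theorem there is a system $\psi=(\psi_1,\dots,\psi_r)$ with $|\psi_k|\le1/\kappa$ and $\int\psi_kf_i'=\delta_{ik}$. Fix one such system for each $f'$.

For a system $\psi$ and the true parameter, define the matrices

$$M_{ik}=\int\psi_kf_i,\qquad\Gamma_{(k,l),j}=E_\pi\,\psi_k(X_1)\psi_j(X_2)\psi_l(X_3).$$

Then $\Gamma=NM$, where $N$ is the linear map $\alpha\mapsto M^{\top}\mathrm{diag}(\pi)P\,\mathrm{diag}(\alpha)PM$. Write $s_{\min}$ for the smallest singular value. If $\|f'-f\|\le\kappa/(2r)$, then $M$ is within $1/2$ of the identity in operator norm. Nondegeneracy and compactness then give $s_{\min}(\Gamma)\ge c_1$. Conversely, $N$ is bounded, so $s_{\min}(\Gamma)\ge c_1/2$ implies $s_{\min}(M)\ge c_2$.

Let $\gamma_0\in(0,1)$ be a small constant. Consider all labellings of the first $\lfloor\gamma_0n\rfloor$ observations in which every label occurs at least $m$ times. For each of them, apply $T$ to the first $m$ observations with each label. This gives a list of at most $r^{\gamma_0n}$ tuples. By (5) and Markov's inequality, with probability at least $1-C\varepsilon$ the true labelling is among those considered and produces a tuple within $\kappa/(2r)$ of $f$.

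For each tuple in the list, estimate $\Gamma$ by an average over the last $n+2$ observations of $S_0$. Select the system $\psi$ for which the estimated matrix has the largest $s_{\min}$. If $\gamma_0$ is small enough, (5) and the union bound show that all the estimates are within $c_1/4$ in operator norm, except with probability $Ce^{-cn}$. So $\psi$ is a function of $S_0$, and the event $\mathcal E=\{s_{\min}(M)\ge c_2\}$ satisfies

$$\Pr(\mathcal E^c)\le C\varepsilon.\tag{7}$$

*Step 2. A signed reconstruction of a labelled observation.* Let $\chi$ be the characteristic polynomial of $P$, and write

$$\frac{\chi(z)}{(z-1)\chi'(1)}=\sum_{l=0}^{r-1}a_lz^l.$$

The eigenvalue 1 is simple, so the $a_l$ are bounded over $\mathcal P$. By the Cayley–Hamilton theorem, the rows of $\sum a_lP^l$ are invariant under $P$. They also sum to one. Hence

$$\sum_la_l\,\rho P^l=\pi\quad\text{for every distribution }\rho.\tag{8}$$

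For an integrable function $p(z_0,\dots,z_{r+1})$ and $0\le l\le r-1$, let $p[l;\phi,\phi'](x)$ be the integral of $\phi(z_l)\phi'(z_{l+2})p(z)$ over all coordinates except $z_{l+1}=x$. On $\mathcal E$, the functions $\eta_a=\sum_k(M^{-1})_{ka}\psi_k$ satisfy $\int\eta_af_i=\delta_{ia}$. If $p$ is the density of a block whose first state has distribution $\rho$, then

$$p[l;\eta_a,\eta_b](x)=(\rho P^l)_a\,\big(P\,\mathrm{diag}(f(x))P\big)_{ab}.$$

Multiply by $a_l$ and sum over $l$. By (8), the factor $(\rho P^l)_a$ is replaced by $\pi_a$. By nondegeneracy, the map $\alpha\mapsto\mathrm{diag}(\pi)P\,\mathrm{diag}(\alpha)P$ has a left inverse that is bounded over $\mathcal P$. So on $\mathcal E$ there are numbers $g_{jlkk'}$, bounded by $C$, such that

$$u_\theta(j,x):=\frac{f_j(x)}r=\sum_{l,k,k'}g_{jlkk'}\;p[l;\psi_k,\psi_{k'}](x).\tag{9}$$

These numbers depend on $(\theta,S_0)$, but not on $\rho$.

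Let the hint $G$ consist of the indicator of $\mathcal E$, the vector $\pi$ and, on $\mathcal E$, the numbers $g_{jlkk'}$, all these numbers being rounded to multiples of $\varepsilon$. Then $G$ is a function of $(\theta,S_0)$, and its entropy satisfies

$$H(G)\le C\log(1/\varepsilon)\le Cn\varepsilon^2.\tag{10}$$

Define $(Kp)(j,x)$ as the right side of (9) with the rounded coefficients, and put $(Qp)(j,x)=C_2\sum_lp[l;1,1](x)$. These operators are determined by $(S_0,G)$. For a large constant $C_2\ge1$ they satisfy the conditions of Lemma 3 on $\mathcal E$, with $B=r^2C_2$, whatever $\rho$ is.

*Step 3. Exchange of observations.* Let $\Phi(\theta)$ be the indicator of the set $\{(x,y):0<y<q_\theta(x)\}$. Then

$$\|\Phi(\theta)-\Phi(\theta')\|_{L_2}^2=\|q_\theta-q_{\theta'}\|.$$

So $v(S)$ is exactly the minimum mean square error of estimating $\Phi(\theta)$ from $S$. Let $U_\gamma=\sqrt\gamma\,\Phi(\theta)+\zeta$, where $\zeta$ is an independent standard Gaussian vector in the finite-dimensional span of the values of $\Phi$. The identity of D. Guo, S. Shamai and S. Verdú [16] states that $I(\theta;U_\gamma\mid S)=\frac12\int_0^\gamma v(S,U_t)\,dt$, and the integrand is nonincreasing. With $\gamma=n\varepsilon$ and $U=U_\gamma$ we obtain

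$$\frac{n\varepsilon}2\,v(S,U)\le I(\theta;U\mid S)\le\frac{n\varepsilon}2\,v(S).\tag{11}$$

Given $\theta$, let $Y_1,\dots,Y_n$ be independent of each other and of everything else, with density $u_\theta$ on $\Xi\times\mathbb R^d$. Independently, let $\tilde Y_t$ equal $Y_t$ with probability $\lambda=\varepsilon/(4B)$ and be blank otherwise. Write $\tilde Y$ and $Z$ for the whole sequences.

Take $C_1=8Br$. The number of revealed observations with a given label is binomial with mean $n\lambda/r\ge2m$. By Chebyshev's inequality, it is less than $m$ with probability at most $C/(n\varepsilon)\le C\varepsilon$. The rule $T$ and the rounded weights therefore give

$$v(S_0,G,\tilde Y)\le C\varepsilon.\tag{12}$$

Fix a value of $(S_0,G)$ for which $\mathcal E$ holds, and put

$$S^t=(Z_1,\dots,Z_{t-1},\tilde Y_{t+1},\dots,\tilde Y_n).$$

Given $\theta$ and $S^t$, the variables $U,Y_t,Z_t$ are independent, and $Z_t$ is a block with some initial distribution $\rho$. By Step 2 and Lemma 3,

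$$I(U;\tilde Y_t\mid S^t)=\lambda I(U;Y_t\mid S^t)\le I(U;Z_t\mid S^t)+\varepsilon^2.$$

By the chain rule, $I(U;S^t,\tilde Y_t)\le I(U;S^t,Z_t)+\varepsilon^2$. Since $(S^t,Z_t)$ and $(S^{t+1},\tilde Y_{t+1})$ are the same data, these inequalities telescope to $I(U;\tilde Y)\le I(U;Z)+n\varepsilon^2$. The variable $U$ is independent of the data given $\theta$, so this is equivalent to

$$I(\theta;U\mid Z)\le I(\theta;U\mid\tilde Y)+n\varepsilon^2.$$

For the remaining values of $(S_0,G)$, the left side is at most $n\varepsilon/2$ by (11). Averaging over $(S_0,G)$ and using (7), (11) and (12), we get

$$I(\theta;U\mid S_0,G,Z)\le Cn\varepsilon^2.\tag{13}$$

*Step 4. Removal of the hint.* Put $S=(S_0,Z)$ and $V=(G,U)$. By (11) and (13), $v(S,V)\le C\varepsilon$. The variables $V$ and $X'$ are independent given $(\theta,S)$, so (10) and (13) give

$$I(V;X'\mid S)\le I(V;\theta\mid S)\le H(G)+I(\theta;U\mid S,G)\le Cn\varepsilon^2.$$

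Lemma 2 yields $v(S,X')\le C\varepsilon$, and Lemma 1 yields (2). ∎

Corollary 1 follows by substitution, with $m=\lceil n^{1/(1+a)}\rceil$ for its second assertion.

**Proof of Theorem 3.** The first two upper bounds follow from (1) and (2). If $P$ is a permutation matrix, take the first $rm\le n/2$ observations as $S$ and $\xi_1$ as the hint. Lemmas 2 and 1 then give $\tilde R(n)\le C(R(m)+n^{-1/2})$.

The lower bounds are constructed for $d=1$. For $d>1$, multiply all densities by a fixed density in the other coordinates.

By the Varshamov–Gilbert bound, there is a code $\Omega\subset\{0,1\}^J$ with at least $e^{J/8}$ words at pairwise distances at least $J/4$. We use two facts about classes indexed by $\omega\in\Omega$.

(a) Suppose that $J\ge24$ and that the laws of the data are within Kullback–Leibler divergence $J/32$ of a common law. If the targets are at pairwise distances at least $D$, then the minimax risk is at least $D/4$. This is Fano's inequality.

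(b) Suppose that an observation from a certain state reveals at most one coordinate of $\omega$, each with probability $\eta/J$. The word is determined unless $J/4$ or more coordinates remain unrevealed. For $m$ observations this has probability at most $2^Je^{-\eta m/4}$. So for $J=\lfloor\eta m/8\rfloor$ we have $R(m)\le2re^{-\eta m/8}$.

Divide an interval $A$ into $J$ equal cells and each cell into two halves. The digit $\omega_j$ selects one half of the $j$-th cell. In Cases 1 and 2, $A=[0,1]$.

*Case 1: $P$ is degenerate.* Choose $\alpha$ with $P\,\mathrm{diag}(\alpha)P=0$ and $\max|\alpha_i|=\max\alpha_i=1$. Let $\phi_\omega$ equal $1$ on the selected halves and $-1$ on the others. Put

$$f_i^\omega(x)=\tfrac13(1+\alpha_i\phi_\omega(x))1_{[0,1]}(x)+\tfrac13(1+\varepsilon\phi_\omega(x-1))1_{[1,2]}(x)+\tfrac131_{[i+1,i+2]}(x).$$

This class is $1/3$-separated. A state with $\alpha_i=1$ satisfies (b) with $\eta=1/3$. So for $J=\lfloor m/24\rfloor$ we have $R(m)\le n^{-1/2}$ when $C_0$ is large.

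With $F(x)=\mathrm{diag}(f^\omega(x))$, the density of the observations is

$$\pi PF(x_1)PF(x_2)P\cdots F(x_n)P\mathbf 1.$$

Every factor $F(x_t)$ stands between two factors $P$, so the density does not change when $\alpha$ is replaced by 0. After this replacement, the divergence from the model with $\phi_\omega=0$ is at most $n\varepsilon^2/3$, even if the states are observed. The marginal densities are at distances at least $\varepsilon/6$. Fact (a) with $\varepsilon=c\sqrt{m/n}$ gives the lower bound.

*Case 2: $P$ is not a permutation matrix.* We begin with a construction that is also used for Corollary 3. Let $f_1^\omega$ have a bump of mass $\varepsilon/J$ in each selected half, all bumps being translates of one another, and let it vanish on the rest of $A$. Let $f_i$ be constant on $A$ for $i\ne1$. Nothing else depends on $\omega$. The marginal densities are then at distances at least $\pi_1\varepsilon/2$.

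In the reference model $f^*$, half of each bump is placed in each half of its cell. Extend the process to all integer times. Let $X_t^\circ$ be $X_t$ with the two halves of each cell identified by translation. For $X_t\in A$, let $\sigma_t$ indicate the half containing $X_t$. The sequence $X^\circ$ has the same law in all the models.

Condition on $X^\circ$ and $\sigma_1,\dots,\sigma_{t-1}$, and suppose that $X_t\in A$. In the reference model, $\sigma_t$ is uniform. In model $\omega$, it indicates the selected half with probability $(1+\beta_t)/2$, where $\beta_t$ is the conditional probability of $\xi_t=1$. By the chain rule, the divergence of the law of $(X_1,\dots,X_n)$ from the reference law is at most

$$\sum_{t=1}^nE_\omega\big[\beta_t^2;\,X_t\in A\big].\tag{14}$$

Consider a shortest cycle in the transition graph of $P$. If it passed through all states, any further edge would create a shorter cycle, and $P$ would be a permutation matrix. So it avoids some state, which we call 1.

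Take uniform bumps, of height $2\varepsilon$. For $i\ne1$ let $f_i=\delta$ on $A$, where $2\varepsilon\le\delta\le1/2$. Distribute the remaining mass of each $f_i$, including $f_1$, according to the density

$$\tfrac121_{[i,i+1]}+\tfrac1{2r}1_{[1,r+1]}.$$

Then $1/(4r)\le f_i\le1$ on $[1,r+1]$. The class is $1/4$-separated, because the eigenvalues of $\frac12\mathrm{Id}+\frac1{2r}\mathbf 1\mathbf 1^\top$ are at least $1/2$ and each remaining mass is at least $1/2$.

Let $p_0$ be the smallest positive entry of $P$. Choose $\ell$ so that $(P^\ell)_{ab}>0$ whenever the cyclic classes of $a$ and $b$ permit it. Fix $t$ with $X_t\in A$, and divide the times on each side of $t$ into consecutive groups of length $\ell$. Let $k_-$ and $k_+$ be the numbers of the first groups, on the left and on the right, that contain no observation in $A$. The window extending through these two groups is determined by $X^\circ$ and has length $L=(k_-+k_+)\ell+1$.

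Condition also on the states outside the window. The probability of a path inside it is proportional to the product of its $L+1$ transition probabilities and of $L$ observation weights. The weights can be normalized as follows:

- for an observation outside $A$, all weights lie in $[1/(4r),1]$;
- for an observation in $A$, the weight is 1 for states $i\ne1$ and at most $2\varepsilon/\delta\le1$ for state 1.

So the paths with $\xi_t=1$ have total weight at most $2\varepsilon/\delta$. On the other hand, one admissible path enters the chosen cycle during the left end group, follows it, and leaves it during the right end group. Such a path exists because the cycle meets every cyclic class. It avoids state 1 whenever the observation is in $A$, so its weight is at least $(p_0/4r)^{L+1}$. Therefore

$$\beta_t\le\frac{2\varepsilon}\delta\Big(\frac{4r}{p_0}\Big)^{L+1}.$$

Given the whole trajectory, $k_-$ and $k_+$ are independent, and $\Pr(k_\pm>j)\le(\ell\delta)^j$. Fix $\delta$ so small that $\ell\delta(4r/p_0)^{2\ell}\le1/2$. Then (14) is at most $Cn\varepsilon^2$.

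Now take $\varepsilon=cm/n$ and $J=\lfloor\varepsilon m/8\rfloor$. For small $c$ and then large $C_0$, we have $Cn\varepsilon^2\le J/32$ and $J\ge24$. Fact (b) with $\eta=\varepsilon$ gives $R(m)\le2re^{-cm^2/(8n)}\le n^{-1/2}$. Fact (a) gives $\tilde R(n)\ge\pi_1\varepsilon/8$.

*Case 3: $P$ is a permutation matrix.* Let $i^+$ be the successor of $i$, and let $\phi=\pm1$ on $[0,1]$ have integral zero. Take the two tuples

$$f_i=\tfrac12(1+\varepsilon\phi)1_{[0,1]}+\tfrac121_{[i,i+1]},\qquad f_i'=\tfrac12(1-\varepsilon\phi)1_{[0,1]}+\tfrac121_{[i^+,i^++1]}.$$

They are $1/2$-separated, and $R(m)\le C2^{-m}$. By stationarity, replacing $i^+$ by $i$ does not change the law of the observations. The two laws are therefore at divergence at most $Cn\varepsilon^2$, while the marginal densities are at distance $\varepsilon$. Le Cam's two-point bound with $\varepsilon=cn^{-1/2}$ completes the proof. ∎

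Corollary 2 follows by applying Theorem 2 to the class of Case 1 built for independent control.

**Proof of Corollary 3.** Let $\hat g_h$ be the kernel estimate of a density $g$ from $m$ independent observations, with kernel $\frac121_{[-1,1]}$ and bandwidth $h$. Put $g_h=E\hat g_h$. Taylor's formula, applied to $g*\varphi_a$ with $a\to0$, gives $\|g_h-g\|\le h^2\Delta(g)/6$. The function $\min(2z,\sqrt{z/(2mh)})$ is increasing and subadditive, so pointwise

$$E|\hat g_h-g_h|\le\min\Big(2g_h,\sqrt{\frac{g_h}{2mh}}\Big)\le\sqrt{\frac g{2mh}}+2|g_h-g|.$$

For $g=f_i$ and $h=(\int\sqrt g)^2m^{-1/5}$, we obtain $E\|\hat g_h-g\|\le(1+\Lambda)m^{-2/5}$.

By [17, Chapter 11], for this kernel there is an estimate with a data-based bandwidth whose risk, for every density $g$ and $m\ge2$, is at most $C\inf_hE\|\hat g_h-g\|+C\sqrt{\log m/m}$, with an absolute constant $C$. Hence $R(m)=O(m^{-2/5})$, and Corollary 1 gives $\tilde R(n)=O(n^{-2/7})$.

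For the lower bounds, use the construction leading to (14), with $\varepsilon$ small, $J=\lfloor\varepsilon^{-3/2}\rfloor$ and half-cells of length $w=\sqrt\varepsilon$. Choose the densities as follows.

- The bumps are isosceles triangles with base $w$.
- The density $f_2$ is a trapezoid. It equals $1/(2|A|)$ on $A$ and decreases linearly to zero over a length $|A|$ on each side.
- The remaining mass of $f_1$, and the densities $f_3,\dots,f_r$, are isosceles triangles on unit intervals. These intervals are disjoint from one another and from the support of $f_2$.

This class is $1/2$-separated. For a continuous piecewise linear density, $\Delta$ is at most the sum of the absolute jumps of the derivative. Therefore

$$\int\sqrt{f_1^\omega}\le1+\sqrt{\varepsilon Jw}\le2,\qquad\Delta(f_1^\omega)\le16+16\varepsilon/w^2=32.$$

For the other densities, $(\int\sqrt{f_i})^4\Delta(f_i)\le18$. So all the tuples belong to $\mathcal F$.

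On $A$ we have $f_1^*\le4\varepsilon f_2$. Condition additionally on all states except $\xi_t$, and compare states 1 and 2. Since all entries of $P$ are at least $p_0$, this gives $\beta_t\le4\varepsilon/p_0^2$. Thus (14) is at most $Cn\varepsilon^2$, and fact (a) applies with $\varepsilon=cn^{-2/7}$.

With $m$ labelled observations from each state, the divergence from the reference model is $m\varepsilon\log2$. So fact (a) applies with $\varepsilon=cm^{-2/5}$. This proves (4). ∎

Thus, in the range covered by Theorem 3, the worst-case price of a hidden irreducible chain is decided by two properties of its transition matrix: whether it is degenerate and whether it is a permutation. The orders in (3) are attained by classes that depend on $m$ and $n$, and a particular class may have a smaller risk. The estimates behind (2) are obtained by a minimax argument, and no efficient algorithm is claimed. The dependence of the constants on $r$, and the price for conditional densities that are not separated, are not determined here.

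მათემატიკა

**დაფარული მმართველი ჯაჭვის ფასი სიმკვრივის $L_1$ მეტრიკით შეფასებისას**

განხილულია სიმკვრივის შეფასება ჯაჭვურად დამოკიდებული დაკვირვებებით, როდესაც მმართველი სასრული დაუყვანადი მარკოვის ჯაჭვი დაფარულია, ხოლო პირობითი სიმკვრივეები თანაბრად წრფივად დამოუკიდებელია. $C\sqrt{n\log n}\le m\le n/C$ პირობით ნაპოვნია უდიდესი მინიმაქსური რისკის რიგი იმ კლასებზე, რომლებისთვისაც $R(m)\le n^{-1/2}$. გადასვლის მატრიცის მიხედვით ეს რიგია $\sqrt{m/n}$, $m/n$ ან $n^{-1/2}$.
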